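# LOW-RANK MATRIX RECOVERY WITH UNKNOWN CORRESPONDENCE IS APPROXIMATION RESISTANT

Claude

*Autonomous unpublished manuscript*

## Abstract

In matrix recovery with unknown correspondence, one is given blocks $A,B_1,\dots,B_d$ and seeks row permutations that minimize the rank or the nuclear norm of $[A,P_1B_1,\dots,P_dB_d]$. Arbitrary permutations come within a factor $d+1$ of the optimal rank and within a factor $\sqrt{d+1}$ of the optimal nuclear norm. We prove that, for every $d\ge1$, improving either factor by any constant is NP-hard. More generally, we determine the exact approximation threshold for every concave spectral surrogate of the rank. These results follow from one gap theorem, for noiseless blocks with orthonormal columns and almost equal ranks. It is NP-hard to tell whether all blocks can be permuted exactly into the column space of $A$, or every two blocks remain almost orthogonal under all permutations. It also follows that recovering any fixed fraction of the correspondence, or estimating the shuffled block noticeably better than the zero matrix does, is NP-hard.

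## 1 Introduction

Tables describing the same individuals are often collected by different parties, and the identifiers that would link their rows may be lost or withheld. Tang, Chang, Ye and Zha [1] proposed to restore the links by asking that the merged table have low rank. They called this task Matrix Recovery with Unknown Correspondence (**MRUC**).

In the $d$-correspondence version, we observe blocks $A,B_1,\dots,B_d$ with $n$ rows each. For a tuple $\mathbf P=(P_1,\dots,P_d)$ of permutation matrices, write
$$M(\mathbf P)=[A,P_1B_1,\dots,P_dB_d].$$
The two basic problems are
$$\min_{\mathbf P}\ \operatorname{rank}M(\mathbf P)\qquad\text{and}\qquad \min_{\mathbf P}\ \|M(\mathbf P)\|_*. \tag{1}$$
Tang et al. study the global minimizers of (1) and propose an algorithm, M³O, for a penalized form of the second problem. They report that it is sensitive to its starting point, and leave stable initialization for future work. We ask what any efficient algorithm could guarantee.

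Two elementary bounds in their paper give a baseline. The rank is at most the sum of the ranks of the blocks [1, Proposition 1 and Corollary 1], so every $\mathbf P$ is a $(d+1)$-approximation. For $d=1$, the nuclear norm lies between $(\|A\|_*+\|B_1\|_*)/\sqrt2$ and $\|A\|_*+\|B_1\|_*$ [1, Proposition 3], so every permutation is a $\sqrt2$-approximation. We show that these guarantees, which do not look at the data, are the best possible unless P = NP.

**Relationship to unlabeled sensing and graph isomorphism.** Deciding whether a permutation of a given vector lies in a given subspace is NP-hard [2], even in the strong sense [3]. Hence exact rank minimization is NP-hard. However, this only separates rank $r$ from rank $r+1$, and one block has a single column. The regime emphasized in [1] has blocks of comparable rank and norm. If the two ranks are equal, deciding whether the column spaces can be made to coincide reduces to graph isomorphism (Remark 1), which is not believed to be NP-hard. We show that an arbitrarily small relative difference between the ranks already gives the largest possible hardness gap.

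**Related works.** Yao, Peng and Tsakiris [4] studied identifiability for low-rank matrices with permuted entries. Over finite fields, permuting one code into another is NP-complete [5]. Bennett, Fox and Morrell [6] recently proved inapproximability for the distortion between two codes, a quantity defined through Hamming weights. We know of no earlier constant-factor hardness result for either problem in (1).

The closest work in technique concerns approximate graph isomorphism. Arvind et al. [7] proved constant-factor hardness for coloured graphs. Under Feige's random 3XOR hypothesis, O'Donnell et al. [8] showed that $(1-\epsilon)$-isomorphic graphs are hard to distinguish from graphs that are not $(1-\epsilon_0)$-isomorphic, for an absolute constant $\epsilon_0>0$. As in [8], we follow Cai, Fürer and Immerman [9] in letting a solution of a linear system act by translation. We also use a bounded-noise variant of Håstad's test [10]; see [11, 12] for related hardness results with perfect completeness. The passage from two players to many follows the idea of Feige's multi-prover system [13].

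**Contributions of this work.** Our main result is a deterministic gap reduction (Theorem 1). In its satisfiable case the low-rank model holds exactly, with no noise and no missing entries. In its unsatisfiable case all $d+1$ column spaces are pairwise almost orthogonal, whatever the permutations. We deduce the exact approximation threshold for every concave spectral objective and every $d$ (Theorem 2). This covers both problems in (1) and the penalized problem behind M³O. We also rule out weak recovery of the correspondence and of the matrix (Theorem 3).

**Outline.** Section 2 states the results, Section 3 describes the reduction, and Section 4 concludes. The proofs are in Appendix A.

**Notations.** We write $[n]=\{1,\dots,n\}$, $B_0=A$ and $P_0=I_n$. The $i$th row of a matrix $S$ is $S(i)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\odot$ is the entrywise product. Let $\mathcal W_n$ be the set of real $n\times n$ matrices in which the absolute values in each row and each column sum to at most 1. It contains all permutation matrices, and its members have operator norm at most 1. The *mass* of $W\in\mathcal W_n$ is $\frac1n\sum_{i,j}|W_{ij}|$. Inputs to algorithms are rational.

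## 2 Limits of Matrix Recovery via a Low-rank Model

**How much can the permutations change the objective?** We treat the rank and its usual substitutes together.

**Definition 1.** Let $f:[0,\infty)\to[0,\infty)$ be concave, with $f(0)=0$ and $f(x)>0$ for $x>0$. A jump at 0 is allowed. The *concave spectral surrogate* associated with $f$, and its *trivial ratio*, are
$$\Phi_f(M)=\sum_i f\big(\sigma_i(M)^2\big),\qquad \gamma_f(d)=\sup_{x>0}\frac{(d+1)f(x)}{f((d+1)x)},$$
where the $\sigma_i(M)$ are the singular values of $M$.

Here are the main examples, with $\lambda>0$ fixed.

| Objective | $f(x)$ | $\gamma_f(d)$ |
|---|---|---|
| rank | $\mathbb 1[x>0]$ | $d+1$ |
| nuclear norm | $\sqrt x$ | $\sqrt{d+1}$ |
| $\sum_i\sigma_i^\beta$, $0<\beta<2$ | $x^{\beta/2}$ | $(d+1)^{1-\beta/2}$ |
| $\log\det(I+M^\top M/\lambda)$ | $\log(1+x/\lambda)$ | $d+1$ |

With all entries observed, the penalized objective from which M³O is derived is
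$$\min_{\widehat M}\ \|M(\mathbf P)-\widehat M\|_F^2+\lambda\|\widehat M\|_*. \tag{2}$$
By singular value thresholding, this is $\Phi_f(M(\mathbf P))$, where $f(x)=x$ for $x\le\lambda^2/4$ and $f(x)=\lambda\sqrt x-\lambda^2/4$ otherwise. This $f$ is concave, and $f(x)/\sqrt x$ increases to $\lambda$. Its trivial ratio is therefore $\sqrt{d+1}$.

The next proposition extends the bounds of [1] by standard trace inequalities.

**Proposition 1.** For all blocks $A,B_1,\dots,B_d$ and all $\mathbf P,\mathbf P'$,
$$\Phi_f(M(\mathbf P))\le\gamma_f(d)\,\Phi_f(M(\mathbf P')).$$

**Can an efficient algorithm do better?** The following theorem is our main result.

**Theorem 1.** Fix $d\ge1$ and $\epsilon\in(0,1)$. There is a deterministic polynomial-time algorithm that maps a 3-CNF formula to a positive integer $\kappa$ and matrices
$$A=B_0\in\{0,\pm1\}^{n\times r},\qquad B_1,\dots,B_d\in\{0,\pm1\}^{n\times r'},$$
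where $(1-\epsilon)r\le r'\le r\le n^\epsilon$. Each block satisfies $B_l^\top B_l=\kappa I$ and has at most $\kappa r/n$ nonzero entries in each row. Moreover:

- **(YES)** If the formula is satisfiable, there is a tuple $\mathbf P$ such that every column of every $P_lB_l$ is a column of $A$.
- **(NO)** If the formula is unsatisfiable, then for all distinct $l,l'\in\{0,\dots,d\}$ and all $W\in\mathcal W_n$,
$$\|B_l^\top WB_{l'}\|_F^2\le\epsilon\kappa^2r. \tag{3}$$

For a permutation matrix $W$, the left side of (3) is $\kappa^2$ times the sum of the squared cosines of the principal angles between the two column spaces. So (3) says that almost all of these angles are close to right angles.

**Theorem 2.** Fix $d\ge1$, a function $f$ as in Definition 1, and $1\le\gamma<\gamma_f(d)$. Unless P = NP, no polynomial-time algorithm always returns a tuple $\widehat{\mathbf P}$ with
$$\Phi_f(M(\widehat{\mathbf P}))\le\gamma\min_{\mathbf P}\Phi_f(M(\mathbf P)).$$

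Together with Proposition 1, this identifies $\gamma_f(d)$ as the exact threshold. For a single correspondence, the thresholds for the two problems in (1) are $2$ and $\sqrt2$.

**Can part of the correspondence be recovered?** An algorithm might recover something useful without optimizing any of these objectives. The next theorem excludes this as well. Call a permutation matrix $P^*$ *valid* for $(A,B)$ if $\operatorname{rank}[A,P^*B]=\operatorname{rank}A$.

**Theorem 3.** Fix $\delta\in(0,1)$. Consider pairs $(A,B)$ that have a valid permutation and satisfy $A^\top A=\kappa I_r$, $B^\top B=\kappa I_{r'}$ and $r'\ge(1-\delta)r$, for some $\kappa>0$. Unless P = NP, neither of the following can be computed in polynomial time for all such pairs:

- **(a)** a permutation matrix that agrees with some valid $P^*$ in at least $\delta n$ rows;
- **(b)** a matrix $\widehat B$ with $\|\widehat B-P^*B\|_F^2\le(1-\delta)\|B\|_F^2$ for some valid $P^*$.

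Closeness to *any* valid permutation counts as success, so exhaustive search solves both tasks. The obstruction is purely computational.

**Remark 1.** Neither condition on the ranks in Theorem 1 can be pushed to its limit, unless NP has subexponential-time algorithms.

- Suppose $r'=r$. Then $P$ is valid exactly when $\Pi_A=P\Pi_BP^\top$, where $\Pi_A$ and $\Pi_B$ are the orthogonal projections onto the column spaces. This is isomorphism of edge-coloured graphs, as observed for codes in [14]. Babai's algorithm [15] decides it in quasipolynomial time.
- For any $r$, a valid permutation can be found, if one exists, with $n^r$ polynomial-time trials. Choose $r$ independent rows of $A$ and guess their partners in $B$. Solve $AZ=PB$ for $Z$ on these rows, and compare the rows of $AZ$ and $B$ as multisets. Hence $n^\epsilon$ cannot be replaced by $n^{o(1)}$.

**Remark 2.** With missing entries, the squared error in (2) is summed over the observed entries only. The threshold is still exactly $\sqrt{d+1}$. Hardness is inherited from the fully observed case. For the upper bound, take a minimizer $\widehat M$ for $\mathbf P'$ and reorder its blocks to match $\mathbf P$. The squared error is unchanged, and by Proposition 1 the nuclear norm grows by a factor of at most $\sqrt{d+1}$.

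## 3 Reduction

**Two known results.** A Label Cover instance is a bipartite multigraph with sides $U,U'$, an alphabet $\Sigma$, and a map $\pi:\Sigma\to\Sigma$ on each edge. A labelling $\sigma$ of the vertices satisfies the edge $(u,u')$ if $\pi(\sigma(u))=\sigma(u')$. The *value* of the instance is the largest fraction of edges that one labelling satisfies.

**Fact 1** ([16, 17]; see [13] for regularity). For every $\delta>0$ there are an alphabet $\Sigma$ and a polynomial-time reduction from 3SAT to biregular Label Cover over $\Sigma$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\delta$.

A two-player game is a *projection game* if, for each pair of questions, each answer of the first player determines the unique accepted answer of the second.

**Fact 2** (a special case of Rao's theorem [18]). There is an absolute constant $\theta<1$ with the following property. If a projection game has value at most $11/12$, then its $k$-fold parallel repetition has value at most $\theta^k$, regardless of the alphabet sizes.

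**Parameters.** Given $d$ and $\epsilon$, choose three integer constants in this order:
$$t\ge16/\epsilon^2\ \text{ a power of two},\qquad k\ \text{ with }\ t^2\theta^k\le1,\qquad q\ge6dk/\epsilon\ \text{ a multiple of }6. \tag{4}$$
Put $\zeta=e^{2\pi\mathrm i/q}$.

**Linear equations with small errors.** A *system* consists of a set $V$ of variables and a list $E$ of constraints. Each constraint $e$ has three distinct variables $v(e,1),v(e,2),v(e,3)$ and a right-hand side $b_e\in\mathbb Z_q$. The system is *regular* if all variables occur in the same positive number of constraints. For $x\in\mathbb Z_q^V$, let $x_e\in\mathbb Z_q^3$ be its restriction to the variables of $e$. For $a\in\mathbb Z_q^3$, let $\Lambda(a)=a(1)-a(2)-a(3)$.

**Lemma 1.** There is a polynomial-time reduction from 3SAT to regular systems with the following properties.

- If the formula is satisfiable, some $x$ has $\Lambda(x_e)-b_e\in\{0,1\}$ for every $e\in E$.
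- Otherwise, for every $x$ and every nonzero $\mu\in\mathbb Z_q$,
$$\big|\mathbb E_{e\in E}\,\zeta^{\Lambda(x_e)-\mu b_e}\big|\le1/8. \tag{5}$$

From now on, fix the system produced by Lemma 1.

**Views and colours.** Split $\mathbb Z_q$ into six arcs of $q/6$ consecutive residues. For $0\le l\le d$, define
$$c_l(e,a)=\text{the arc containing }\Lambda(a)+lb_e.$$

A *triple* is an element $(e,j,a)\in E\times[3]\times\mathbb Z_q^3$. Its *large part* is $(e,a)$, and its *small part* is $(v(e,j),a(j))$. Let $\mathcal R$ be the set of all arrays of $t$ groups of $k$ triples.

For $\rho\in\mathcal R$ and $p\in[t]$, the *view* $\phi_p(\rho)$ records the large parts of the triples in group $p$ and the small parts of all other triples. Let $\mathcal X_p$ be the set of these views, which we say have *type* $p$. Let $\mathcal X$ be the disjoint union of $\mathcal X_1,\dots,\mathcal X_t$. All the $\mathcal X_p$ have the same size $N$. By regularity, every fibre $\phi_p^{-1}(X)$ has the same size $D=|\mathcal R|/N$.

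The *$l$-colour* $\chi_l(X)$ of a view $X\in\mathcal X_p$ records:

- the type $p$;
- the constraint or variable at each of the $tk$ positions, without its values;
- the arc $c_l(e,a)$ at each of the $k$ positions of group $p$.

All the maps $\chi_l$ are onto the same set $\mathcal C$ of colours, and $|\mathcal C|\le tN$.

The next lemma says that, in the unsatisfiable case, few fibres can be carried to fibres of the same colour.

**Lemma 2.** Assume (5), and let $l\ne l'$. Let $(\rho,\rho')$ be any random pair in $\mathcal R^2$ with $\rho$ uniform. For $X\in\mathcal X_p$ and $X'\in\mathcal X_{p'}$, put
$$K(X,X')=\Pr[\phi_{p'}(\rho')=X'\mid\phi_p(\rho)=X].$$
Then
$$\sum_{X,X':\ \chi_l(X)=\chi_{l'}(X')}K(X,X')^2\le2N.$$

**Replacing colours by subspaces.** The input to MRUC has no colours. We encode them by small matrices that cannot be aligned with one another, even on a small share of their rows.

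**Lemma 3.** In deterministic time polynomial in $|\mathcal C|$, one can construct integers $L,s$ and matrices $S_c\in\{\pm1\}^{L\times s}$, for $c\in\mathcal C$, such that:

- **(a)** $S_c^\top S_c=LI_s$, and $S_c^\top S_{c'}=0$ whenever $c$ and $c'$ have different types.
- **(b)** For every $W\in\mathcal W_L$ of mass $w$,
$$\frac{\|S_c^\top WS_{c'}\|_F^2}{L^2s}\le\begin{cases}2w^{3/2}&\text{if }c=c',\\ w/t^2&\text{if }c\ne c'.\end{cases}$$

**The matrices.** For $0\le l\le d$, define a matrix $\bar B_l$ with rows indexed by $\mathcal R\times[L]$ and columns indexed by $\mathcal X\times[s]$. For $\rho\in\mathcal R$ and $X\in\mathcal X_p$, its $L\times s$ block is
$$\bar B_l[\rho,X]=\begin{cases}S_{\chi_l(X)}&\text{if }\phi_p(\rho)=X,\\0&\text{otherwise.}\end{cases} \tag{6}$$

Call a view *$l$-unsafe* if, for one of its $k$ large parts $(e,a)$, the residue $\Lambda(a)+lb_e$ is among the last $d$ residues of its arc. Set $A=\bar B_0$. For $l\ge1$, obtain $B_l$ from $\bar B_l$ by deleting the columns of all $l$-unsafe views. Finally, repeat every row equally often, so that $r\le n^\epsilon$.

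**Remark 3.** Two features of the construction account for the strength of the gap.

First, Lemma 1 allows a small error in every equation, whereas Håstad's theorem allows large errors in a few unknown equations. The only columns that a small error can affect lie near the ends of the arcs. They can be deleted without knowing the solution, which makes the YES case exact.

Second, a permutation can align one type of view regardless of satisfiability. Using $t$ types limits this gain to a fraction $1/t$ of the columns.

## 4 Conclusion

For every fixed number of unknown correspondences and every concave spectral surrogate, arbitrary permutations give the optimal polynomial-time approximation ratio, unless P = NP. In particular, no polynomial-time initialization can give a polynomial-time run of M³O a better worst-case ratio. This holds even for noiseless, fully observed and perfectly conditioned blocks of almost equal rank.

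These are worst-case results. They do not concern the Gaussian instances used in the experiments of [1]. They show that an algorithmic recovery guarantee needs assumptions beyond low rank, good conditioning and nearly identical column spaces.

## A Appendix

### A.1 Proofs of the Theoretical Results

**Proof of Proposition 1.** For a positive semidefinite matrix $Y$ and an orthonormal basis $(u_i)$, Jensen's inequality gives
$$\operatorname{tr}f(Y)\le\sum_if(u_i^\top Yu_i). \tag{7}$$
Apply this to $M(\mathbf P)^\top M(\mathbf P)$, in the basis formed from the right singular vectors of the individual blocks. We obtain
$$\Phi_f(M(\mathbf P))\le\sum_{l=0}^d\Phi_f(B_l).$$

Next, let $Y_l=P'_lB_lB_l^\top P_l'^\top$, and let $(u_i)$ be an orthonormal eigenbasis of $\sum_lY_l=M(\mathbf P')M(\mathbf P')^\top$. By concavity, then (7), then the definition of $\gamma_f$,
$$\begin{aligned}\Phi_f(M(\mathbf P'))&=\sum_if\Big(\sum_lu_i^\top Y_lu_i\Big)\ge\frac1{d+1}\sum_{l,i}f\big((d+1)u_i^\top Y_lu_i\big)\\&\ge\frac1{d+1}\sum_l\operatorname{tr}f\big((d+1)Y_l\big)\ge\frac1{\gamma_f(d)}\sum_l\Phi_f(B_l).\end{aligned}$$
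The two bounds give the claim. ∎

**Proof of Theorem 1.** We use Lemmas 1–3, which are proved in Section A.2. We first analyse the matrices before their rows are repeated.

*Size and orthogonality.* We have $n=NDL$ and $r=tNs$. Put $\kappa=DL$. Since $t,k,q$ are constants and $|\mathcal R|=(3q^3|E|)^{tk}$, the construction takes polynomial time.

Distinct views of the same type have disjoint fibres. Views of different types give orthogonal columns by Lemma 3(a). Hence $\bar B_l^\top\bar B_l=\kappa I_r$. Each row of $\bar B_l$ has exactly $ts=\kappa r/n$ nonzero entries.

For each $e$, the residue $\Lambda(a)+lb_e$ is uniform when $a$ is uniform. By (4), every $B_l$ with $l\ge1$ therefore has
$$r'=(1-6d/q)^k\,r\ge(1-\epsilon)r$$
columns.

*The YES case.* Let $x$ be the assignment from Lemma 1, and fix $l\ge1$. Applying
$$(e,j,a)\mapsto(e,j,a+lx_e)$$
to every triple gives a bijection $\tau$ of $\mathcal R$. This map sends a large part $(e,a)$ to $(e,a+lx_e)$, and a small part $(v,z)$ to $(v,z+lx(v))$. So it induces a bijection of each $\mathcal X_p$, also denoted $\tau$, with $\phi_p(\tau\rho)=\tau\phi_p(\rho)$.

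For every $(e,a)$,
$$\Lambda(a+lx_e)\in\{\Lambda(a)+lb_e,\ \Lambda(a)+lb_e+l\}.$$
Since $l\le d$, every view $X$ that is not $l$-unsafe satisfies $\chi_0(\tau X)=\chi_l(X)$. For such $X$, (6) gives
$$A[\tau\rho,\tau X]=B_l[\rho,X]\quad\text{for all }\rho.$$
Thus the row permutation $(\rho,i)\mapsto(\tau\rho,i)$ turns every column of $B_l$ into a column of $A$.

*The NO case.* Deleting columns can only decrease the left side of (3), so it suffices to treat $\bar B_l$ and $\bar B_{l'}$.

Let $W\in\mathcal W_n$. Choose a doubly stochastic matrix $\bar W$ with $\bar W\ge|W|$ entrywise. To obtain one, add to $|W|$ the outer product of its vectors of row and column deficits, divided by the total deficit if that is nonzero. Draw a pair of row indices from the distribution $\bar W/n$, and let $\rho,\rho'$ be their $\mathcal R$-components. Then $\rho$ is uniform. Define $K$ as in Lemma 2.

Let $W[\rho,\rho']$ denote the $L\times L$ blocks of $W$. For $X\in\mathcal X_p$ and $X'\in\mathcal X_{p'}$, put
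$$W_{X,X'}=\frac1D\sum_{\rho\in\phi_p^{-1}(X)}\ \sum_{\rho'\in\phi_{p'}^{-1}(X')}W[\rho,\rho'].$$
Both fibres have size $D$, so $W_{X,X'}\in\mathcal W_L$. Its mass is at most
$$\frac n{DL}\Pr[\phi_p(\rho)=X,\ \phi_{p'}(\rho')=X']=K(X,X').$$

The $(X,X')$ block of $\bar B_l^\top W\bar B_{l'}$ equals $D\,S_{\chi_l(X)}^\top W_{X,X'}S_{\chi_{l'}(X')}$. Write $\sum^{=}$ for the sum over pairs with $\chi_l(X)=\chi_{l'}(X')$. Lemma 3(b) gives
$$\|\bar B_l^\top W\bar B_{l'}\|_F^2\le\kappa^2s\Big(t^{-2}\sum_{X,X'}K(X,X')+2\sum\nolimits^{=}K(X,X')^{3/2}\Big).$$

For each $X$, the function $K(X,\cdot)$ sums to 1 over each type. So the first sum equals $t^2N$. Equal colours have equal types, so $\sum^=K\le tN$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\sum\nolimits^=K^{3/2}\le\Big(\sum\nolimits^=K\Big)^{1/2}\Big(\sum\nolimits^=K^2\Big)^{1/2}\le\sqrt{2t}\,N.$$
Consequently,
$$\|\bar B_l^\top W\bar B_{l'}\|_F^2\le\kappa^2sN\big(1+2\sqrt{2t}\big)\le\frac{4\kappa^2r}{\sqrt t}\le\epsilon\kappa^2r.$$

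*Repeating rows.* Replace each row by $\nu=r^{\lceil1/\epsilon\rceil}$ copies. This multiplies $n$ and $\kappa$ by $\nu$, gives $r\le n^\epsilon$, and preserves the YES property. For $W\in\mathcal W_{\nu n}$, summing the entries of each $\nu\times\nu$ block produces a matrix $\nu W'$ with $W'\in\mathcal W_n$. The new cross product is $\nu B_l^\top W'B_{l'}$, so (3) is preserved as well. ∎

**Proof of Theorem 2.** A function $f$ as in Definition 1 is nondecreasing, and satisfies $f(cx)\ge cf(x)$ for $0\le c\le1$. Since $\gamma<\gamma_f(d)$, we can fix $x>0$ and a small rational $\delta>0$ such that
$$(d+1)\big(1-(d+1)\delta\big)(1-\delta)^2f(x)>\gamma f((d+1)x). \tag{8}$$
We may take $x$ rational, because $f$ is continuous on $(0,\infty)$.

Apply Theorem 1 with $\epsilon=\delta^3$. Multiply all blocks by one rational number, so that their common squared column length $y$ lies in $[(1-\delta)x,x]$. Below, $M(\mathbf P)$ is formed from the scaled blocks.

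In the YES case, some $\mathbf P$ makes $M(\mathbf P)$ consist of $r$ orthogonal columns, each repeated at most $d+1$ times. Hence
$$\min_{\mathbf P}\Phi_f(M(\mathbf P))\le rf((d+1)x). \tag{9}$$

Call $\mathbf P$ *unaligned* if the unscaled blocks satisfy (3) with $W=P_l^\top P_{l'}$ for all $l\ne l'$. For such $\mathbf P$, write $M(\mathbf P)^\top M(\mathbf P)=y(I+\Delta)$. This matrix has order at least $(d+1)(1-\delta)r$, and
$$\|\Delta\|_F^2\le d(d+1)\delta^3r.$$
So at most $d(d+1)\delta r$ eigenvalues of $\Delta$ are below $-\delta$. It follows that at least $(d+1)(1-(d+1)\delta)r$ squared singular values of $M(\mathbf P)$ are at least $(1-\delta)^2x$. By (8),
$$\Phi_f(M(\mathbf P))>\gamma rf((d+1)x).$$

Comparing with (9), a $\gamma$-approximation algorithm never returns an unaligned tuple in the YES case. In the NO case every tuple is unaligned. Whether a tuple is unaligned can be checked in polynomial time, so the algorithm would decide 3SAT. ∎

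**Proof of Theorem 3.** Apply Theorem 1 with $d=1$ and $B=B_1$, taking a rational $\epsilon<\delta$ so small that
$$2\epsilon<(\delta-\epsilon)^2\qquad\text{and}\qquad\epsilon<\delta(1-\epsilon).$$
Run the supposed algorithm for its polynomial time bound. Reject if it produces no output of the required form.

(a) Let $\widehat P$ be the output, and consider the positive semidefinite quadratic form
$$\Psi(z)=\|A^\top\operatorname{diag}(z)\widehat PB\|_F^2,\qquad z\in\mathbb R^n.$$
Let $\Psi^*$ be its maximum over $\{\pm1\}^n$. By convexity, this is also its maximum over $[-1,1]^n$. In the NO case, (3) gives $\Psi^*\le\epsilon\kappa^2r$.

In the YES case, let $P^*$ be a valid permutation that agrees with $\widehat P$ in at least $\delta n$ rows. Let $J$ be the diagonal 0/1 matrix selecting these rows, so that $J\widehat P=JP^*$. Put $B^*=P^*B$. Each row of $B^*$ has squared length at most $\kappa r/n$, so
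$$\operatorname{tr}(B^{*\top}JB^*)\ge\kappa r'-(1-\delta)\kappa r\ge(\delta-\epsilon)\kappa r.$$
Validity gives $B^*=AZ$ for some $Z$, and then $Z^\top Z=I_{r'}$. Therefore
$$\Psi^*\ge\|A^\top JB^*\|_F^2\ge\|B^{*\top}JB^*\|_F^2\ge\frac{\big(\operatorname{tr}B^{*\top}JB^*\big)^2}{r}\ge(\delta-\epsilon)^2\kappa^2r>2\epsilon\kappa^2r.$$

Nesterov's theorem [19] states that, for a positive semidefinite form, the standard semidefinite relaxation of the maximum over $\{\pm1\}^n$ has value between $\Psi^*$ and $\frac\pi2\Psi^*$. This value can be approximated in polynomial time. Since $\pi/2<2$, the two cases can be distinguished.

(b) Let $\widehat B$ be the output, and let $\Pi_A=AA^\top/\kappa$. By solving a linear assignment problem, find a permutation matrix $P$ that minimizes $\|\Pi_A\widehat B-PB\|_F^2$. In the YES case, $\Pi_AP^*B=P^*B$, so
$$\|(I-\Pi_A)PB\|_F^2\le\|\Pi_A\widehat B-PB\|_F^2\le\|\Pi_A\widehat B-P^*B\|_F^2\le(1-\delta)\kappa r'.$$
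Hence
$$\|A^\top PB\|_F^2=\kappa\|\Pi_APB\|_F^2\ge\delta\kappa^2r'>\epsilon\kappa^2r.$$
This inequality can be checked in polynomial time, and by (3) it never holds in the NO case. ∎

### A.2 Proofs of the Auxiliary Results

**Proof of Lemma 1.** We follow Håstad's Fourier argument [10], with noise taking values in $\{0,1\}$.

Apply Fact 1 with $\delta=1/(64q^2)$. We may assume $|U|=|U'|$. To arrange this, take $|U'|$ copies of each vertex of $U$ and $|U|$ copies of each vertex of $U'$, and copy each edge between all copies of its endpoints. This preserves biregularity. It also preserves the value, as one sees by selecting a random copy of each vertex.

The variables are $F_u(z)$, $G_u(z)$ and $H_{u'}(z)$, for $u\in U$, $u'\in U'$ and $z\in\mathbb Z_q^\Sigma$. There is one constraint for each edge $(u,u')$, with map $\pi$, and each choice of
$$y,w\in\mathbb Z_q^\Sigma,\qquad\xi\in\{0,1\}^\Sigma,\qquad b\in\mathbb Z_q.$$
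Its right-hand side is $b$, and its variables are, in order,
$$F_u(y+w\circ\pi+\xi+b\mathbf 1),\qquad G_u(y),\qquad H_{u'}(w).$$
The three classes of variables have equal size. In a random constraint, each of the three variables is uniform in its class. So the system is regular.

Suppose that a labelling $\sigma$ satisfies every edge. Set $F_u(z)=G_u(z)=z(\sigma(u))$ and $H_{u'}(z)=z(\sigma(u'))$. Then $\Lambda(x_e)-b_e=\xi(\sigma(u))\in\{0,1\}$ for every constraint.

Now suppose that the value is at most $\delta$. Fix any assignment and any $\mu\ne0$. Put $f_u=\zeta^{F_u}$, $g_u=\zeta^{G_u}$ and $h_{u'}=\zeta^{H_{u'}}$, and expand these functions in the characters $z\mapsto\zeta^{\alpha\cdot z}$. For $\alpha\in\mathbb Z_q^\Sigma$, let $|\alpha|$ be the size of its support, and define $\pi\alpha$ by $(\pi\alpha)(j)=\sum_{i:\pi(i)=j}\alpha(i)$.

The average of $\zeta^{\Lambda(x_e)-\mu b_e}$ over the constraints of one edge is
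$$T_{uu'}=\sum_{\alpha:\ \sum_i\alpha(i)=\mu}\widehat f_u(\alpha)\,\overline{\widehat g_u(\alpha)}\;\overline{\widehat h_{u'}(\pi\alpha)}\ \prod_{i\in\Sigma}\frac{1+\zeta^{\alpha(i)}}2.$$
The restriction on $\alpha$ comes from averaging over $b$, and it forces $\alpha\neq0$. The squared modulus of the product is at most
$$\cos(\pi/q)^{2|\alpha|}\le e^{-|\alpha|/q^2}\le q^2/|\alpha|,$$
where $\pi$ inside the cosine is the usual constant. By the Cauchy–Schwarz inequality and Parseval's identity for $f_u$,
$$|T_{uu'}|^2\le q^2\sum_{\alpha:\ \sum_i\alpha(i)=\mu}\frac{|\widehat g_u(\alpha)|^2\,|\widehat h_{u'}(\pi\alpha)|^2}{|\alpha|}. \tag{10}$$

Label the vertices independently at random as follows. The vertex $u$ draws $\alpha$ with probability $|\widehat g_u(\alpha)|^2$ and takes a uniform element of its support. The vertex $u'$ does the same with a vector $\beta$ drawn with probability $|\widehat h_{u'}(\beta)|^2$. A vertex that draws the zero vector takes any label.

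Suppose $\sum_i\alpha(i)=\mu$ and $\beta=\pi\alpha$. Then $\beta\ne0$, and every element of its support has a preimage in the support of $\alpha$. So the edge is satisfied with conditional probability at least $1/|\alpha|$. The sum in (10) is therefore at most the probability that the edge is satisfied. Averaging over the edges gives
$$|\mathbb E\,T_{uu'}|^2\le\mathbb E|T_{uu'}|^2\le q^2\delta=1/64.\qquad∎$$

**Proof of Lemma 2.** Put $\mu=l-l'$. It is nonzero in $\mathbb Z_q$, because $q>d$.

*Step 1: a two-player game.* Call $y\in\mathbb Z_q^3$ *legal* for $e$ if $\Lambda(y)-\mu b_e$ is congruent to an integer of absolute value less than $q/6$. A referee chooses $(e,j)\in E\times[3]$ uniformly. The first player receives $e$ and answers with a legal $y$. The second player receives $v(e,j)$ and answers with $z\in\mathbb Z_q$. They win if $y(j)=z$. This is a projection game.

A strategy of the second player is an assignment $x$. Let $\omega$ be the fraction of constraints for which $x_e$ is legal. On these constraints, $\operatorname{Re}\zeta^{\Lambda(x_e)-\mu b_e}\ge1/2$. So (5) gives $\omega/2-(1-\omega)\le1/8$, that is, $\omega\le3/4$. On every other constraint the players lose for at least one of the three values of $j$. The game therefore has value at most $11/12$. By Fact 2, its $k$-fold repetition has value at most $\theta^k$. Shared randomness does not increase this value.

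*Step 2: reduction to $t$ events.* For each view $X$, choose $g(X)$ to maximize $K(X,X')$ among the views $X'$ with $\chi_{l'}(X')=\chi_l(X)$. These views all have the type of $X$, so their $K$-values sum to at most 1. Define the events
$$\mathcal E_p=\{\phi_p(\rho')=g(\phi_p(\rho))\},\qquad p\in[t].$$
Then
$$\sum_{X,X':\ \chi_l(X)=\chi_{l'}(X')}K(X,X')^2\le\sum_XK(X,g(X))=N\sum_{p=1}^t\Pr[\mathcal E_p]. \tag{11}$$

*Step 3: the events are almost disjoint.* Fix $p\ne p'$, and condition on all groups of $\rho$ except group $p$. The triples $(e_i,j_i,a_i)$, $i\in[k]$, of group $p$ remain independent and uniform. Put $v_i=v(e_i,j_i)$.

The view $g(\phi_p(\rho))$ is now a function of the large parts $(e_i,a_i)_{i\le k}$ alone. By the colour condition, its group $p$ has the form $(e_i,a_i')_{i\le k}$, with $c_{l'}(e_i,a_i')=c_l(e_i,a_i)$. Thus $\Lambda(a_i')+l'b_{e_i}$ and $\Lambda(a_i)+lb_{e_i}$ lie in the same arc. It follows that $a_i'-a_i$ is legal for $e_i$.

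Likewise, $g(\phi_{p'}(\rho))$ is a function of the small parts $(v_i,a_i(j_i))_{i\le k}$ alone. Its group $p$ has the form $(v_i,z_i)_{i\le k}$.

On $\mathcal E_p\cap\mathcal E_{p'}$, the pairs $(e_i,a_i')$ and $(v_i,z_i)$ are the large and small parts of the same triple of $\rho'$. The variables of $e_i$ are distinct, so this forces
$$a_i'(j_i)=z_i\quad\text{for all }i\in[k]. \tag{12}$$

We turn these functions into a strategy for the repeated game. The players share independent uniform assignments $x^1,\dots,x^k\in\mathbb Z_q^V$.

- Given $(e_i)_i$, the first player sets $a_i=x^i_{e_i}$, computes $(a_i')_i$, and answers $(a_i'-a_i)_i$.
- Given $(v_i)_i$, the second player computes $(z_i)_i$ from $(v_i,x^i(v_i))_i$, and answers $(z_i-x^i(v_i))_i$.

The resulting triples $(e_i,j_i,a_i)$ are independent and uniform, and $a_i(j_i)=x^i(v_i)$. So the players win exactly when (12) holds. By Step 1, and after averaging over the conditioning, $\Pr[\mathcal E_p\cap\mathcal E_{p'}]\le\theta^k$.

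Bonferroni's inequality and (4) now give
$$\sum_p\Pr[\mathcal E_p]\le1+\binom t2\theta^k\le2.$$
Together with (11), this proves the lemma. ∎

**Proof of Lemma 3.** Put $\eta=1/(12t^6)$. Let $s$ be a power of two, to be fixed below. It will be at least a constant $s_0\ge1/\eta$, which depends only on $t$ and is large enough for the estimates in Step 3.

*Step 1: candidate matrices.* Let $\mathcal H$ be the list of the $(ts)^4$ vectors
$$\big((-1)^{\operatorname{Tr}\psi(z)}\big)_{z\in\mathbb F_{ts}}\in\{\pm1\}^{ts}.$$
Here $\psi$ ranges over the polynomials of degree at most 3 over $\mathbb F_{ts}$, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. By interpolation, the coordinates of a uniform $h\in\mathcal H$ are 4-wise independent uniform signs. Split each $h$ into $t$ pieces $h^1,\dots,h^t$ of length $s$.

A *seed* is a matrix $\Gamma\in\{\pm1\}^{s^2\times s}$. For $p\in[t]$, let $S(\Gamma,p)$ be the matrix with rows
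$$\Gamma(i)\odot h^p,\qquad(i,h)\in[s^2]\times\mathcal H.$$
It has $L=t^4s^6$ rows. For a colour $c$ of type $p$, we will take $S_c=S(\Gamma_c,p)$ with a suitable seed $\Gamma_c$.

Pairwise independence gives (a) for every choice of seeds. By 4-wise independence, every candidate $S$ and every unit vector $v$ satisfy
$$\sum_{i=1}^L(S(i)v)^4\le3L. \tag{13}$$

*Step 2: a bound for any two candidates $S,S'$.* Let $W\in\mathcal W_L$ have mass $w$. Write $S^\top WS'=Y^\top Z$, where $Y$ and $Z$ have rows indexed by pairs $(i,j)$, equal respectively to
$$\operatorname{sgn}(W_{ij})|W_{ij}|^{1/2}S(i)\qquad\text{and}\qquad|W_{ij}|^{1/2}S'(j).$$
Then $\|Z\|_F^2=wLs$. The numbers $u_i=\sum_j|W_{ij}|$ lie in $[0,1]$, so $\sum_iu_i^2\le wL$. For a unit vector $v$, (13) gives
$$\|Yv\|^2=\sum_iu_i(S(i)v)^2\le\sqrt{wL}\,\sqrt{3L}.$$
Hence
$$\|S^\top WS'\|_F^2\le\|Y\|^2\|Z\|_F^2\le2w^{3/2}L^2s. \tag{14}$$
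This proves the first case of (b).

*Step 3: choosing the seeds.* Let $\mathcal Z$ be the set of integer $s\times s$ matrices with entries in $[-s^2,s^2]$. Fix seeds $\Gamma,\Gamma'$ and a matrix $T\in\mathcal Z$. Call $i\in[s^2]$ *bad* if
$$\big|(\Gamma(i)\odot h^p)\,Ty^\top\big|>\eta\sqrt s\,\|Ty^\top\|$$
for some $h\in\mathcal H$, some $p,p'\in[t]$ and some row $y$ of $S(\Gamma',p')$. Say that $\Gamma$ is *separated from* $\Gamma'$ if, for every $T\in\mathcal Z$, at most $\eta s^2$ indices are bad.

Fix $\Gamma'$ and $T$, and choose $\Gamma$ uniformly. The indices are then bad independently. By Hoeffding's inequality and a union bound, each is bad with probability at most
$$2t^2L^2e^{-\eta^2s/2}\le e^{-\eta^2s/4}.$$
Take a further union bound over $T$ and over the set of bad indices. The probability that $\Gamma$ is not separated from $\Gamma'$ is at most
$$(2s^2+1)^{s^2}\,2^{s^2}\,e^{-\eta^3s^3/4}\le2^{-\eta^3s^3/8}.$$

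Let $s\ge s_0$ be the least power of two with $2^{\eta^3s^3/8}>|\mathcal C|$. We can then choose the seeds greedily, as in the Gilbert–Varshamov argument, so that each is separated from all earlier ones. Since $s^3=O(1+\log|\mathcal C|)$, both the number $2^{s^3}$ of seeds and $|\mathcal Z|$ are polynomial in $|\mathcal C|$. Exhaustive search therefore finds the seeds in deterministic polynomial time.

*Step 4: separated seeds give almost orthogonal matrices.* Let $\Gamma$ be separated from $\Gamma'$, and let $S=S(\Gamma,p)$ and $S'=S(\Gamma',p')$. For $W\in\mathcal W_L$, put
$$C=S^\top WS',\qquad T_0=C/L.$$
Then $\|T_0\|\le1$. Round the entries of $s^2T_0$ to the nearest integers, obtaining $T\in\mathcal Z$. The rounding error satisfies
$$\|T/s^2-T_0\|\le\frac1{2s}\le\frac\eta2.$$

All rows $x$ of $S$ and $y$ of $S'$ satisfy $|xT_0y^\top|\le s$. If $x$ comes from an index that is not bad for $T$, then
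$$|xT_0y^\top|\le\eta s(1+\eta/2)+\eta s/2\le2\eta s.$$
At most $\eta L$ rows of $S$ come from bad indices. Since the absolute row sums of $W$ are at most 1,
$$\frac{\|C\|_F^2}L=\sum_{i,j}W_{ij}\,S(i)T_0S'(j)^\top\le\eta Ls+2\eta Ls.$$
So $\|C\|_F^2\le3\eta L^2s$. By transposition, the same bound holds with $S$ and $S'$ exchanged. It therefore holds for any two distinct colours.

Combining this with (14), for $c\ne c'$ we obtain
$$\frac{\|S_c^\top WS_{c'}\|_F^2}{L^2s}\le\min\{2w^{3/2},3\eta\}\le(2w^{3/2})^{2/3}(3\eta)^{1/3}=\frac w{t^2}.$$
This is the second case of (b). ∎
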